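# A Stochastic Primal-Dual Splitting Algorithm whose Complexity Does Not Depend on the Conditioning of the Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex-concave saddle point problems whose primal and dual parts contain large sums of convex functions of linear forms. We construct a variance-reduced splitting algorithm whose stepsize depends only on the coupling operator. The terms need not be smooth, and their Lipschitz constants enter only through logarithms. A primal-dual gap $O(1/T)$ is reached with $\widetilde O(T)$ applications of the coupling and proximity operators, and the number of terms never multiplies $T$. Over the whole run, a sum of $n\ge d$ terms in dimension $d$ costs $\widetilde O(nd+\sqrt n\,d^3+d^2T)$ operations. The cost is $\widetilde O(d\sqrt n+dT)$ when the terms act on differences of two coordinates. Convergence is linear in the strongly convex-concave case.

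**Keywords:** Variance reduction, Saddle point problem, Monotone inclusion, Operator splitting, Generalized linear model, Path following.

**Mathematics Subject Classifications (2020):** 47H05, 49M29, 65Y20, 90C25.

## 1 Introduction

We consider the following problem, studied by Nguyen, Vũ and Papadimitriou [21].

**Problem 1.1** Let $\mathcal H$ and $\mathcal G$ be Euclidean spaces with fixed coordinates. Let $f$ and $g$ be proper lower semicontinuous convex functions on $\mathcal H$ and $\mathcal G$, let $h\colon\mathcal H\to\mathbb R$ and $\ell\colon\mathcal G\to\mathbb R$ be convex, and let $K\colon\mathcal H\to\mathcal G$ be linear and nonzero. Find a saddle point of

$$G(x,v)=h(x)+f(x)+\langle Kx\mid v\rangle-g^\star(v)-\ell(v).\tag{1.1}$$

We access $f$ and $g^\star$ only through their proximity operators, and $K$ only through products with $K$ and $K^\star$.

**Assumption 1.2**

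(i) We have $h(x)=\sum_{i=1}^n h_i(\langle a_i\mid x\rangle)$ and $\ell(v)=\sum_{j=1}^{n'}\ell_j(\langle b_j\mid v\rangle)$. The vectors $a_i,b_j$ are given, nonzero, and scaled to have norm at most $2$. The functions $h_i,\ell_j\colon\mathbb R\to\mathbb R$ are convex, and a deterministic oracle returns their values and subgradients.

(ii) $G$ has a saddle point $z^\star=(x^\star,v^\star)$, and a positive number $R\ge2\|z^\star\|$ is known.

(iii) The functions $h$ and $f$ depend on disjoint sets of coordinates, and so do $\ell$ and $g^\star$.

Condition (iii) makes the bounds simplest, and Theorem 3.9 also treats the case where it fails.

**Example 1.3** [Linear models] Take $f=0$ and $\ell=0$. The primal problem is to minimize $\sum_ih_i(\langle a_i\mid x\rangle)+g(Kx)$. The loss may be hinge, absolute, logistic or exponential, and separable penalties count as further terms of $h$. The penalty $g\circ K$ may be a total variation, an overlapping group norm or a nuclear norm.

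**Example 1.4** [Regularized Wasserstein barycenter problem, see [21, Example 1.3]] For $k\in\{1,\dots,P\}$, let $\theta^k\in\mathbb R^N$ be a probability vector, let $F^k$ be a column-stochastic matrix with $N$ rows, and let $C^k_{ij},\gamma_k\in[0,1]$. Let $\mathcal W_k(a)$ be the minimum of $\sum_{i,j}(C^k_{ij}\pi_{ij}+\gamma_k\pi_{ij}\log\pi_{ij})$ over transport plans with marginals $a$ and $\theta^k$. Given positive weights $\alpha_k$ summing to one, a matrix $F^0$ and a convex $1$-Lipschitz function $\Omega$, minimize over the simplex

$$\sum_{k=1}^P\alpha_k\mathcal W_k(F^kx)+\Omega(F^0x).\tag{1.2}$$

The dual function contains $PN^2$ terms, each depending on a difference of two coordinates. Its smoothness is lost as $\gamma_k\to0$.

If $h=\ell=0$, primal-dual splitting with stepsize of order $1/\|K\|$ gives a gap $O(\|K\|R^2/T)$ after $T$ iterations [7]. The purpose of variance reduction is to make the additional cost of the two sums as small as possible.

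**Challenges.** The available approaches have the following limitations.

(i) In [21], the stepsize is limited by the Lipschitz constants of the gradients of the terms. Acceleration [2, 14] and sliding [15] weaken this dependence, but it remains polynomial. For a sum with condition number $\kappa$, the black-box cost in high dimension is of order $n+\sqrt{n\kappa}$ [27]. Leverage score sampling [1] makes the dependence on $n$ additive when the curvature of the losses is bounded above and below.

(ii) Using the proximity operators of $h$ and $\ell$ removes the stepsize restriction, but each iteration then reads all the data. This is so even with almost-linear-time flow solvers [9], as used in [8].

(iii) Interior point methods [5, 6, 18] solve certain tall problems in nearly linear time. They need an explicit description of the entire problem and do not accommodate black-box $f$, $g$ and $K$.

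**Main objective.** We want to keep the iteration count of the case $h=\ell=0$, with arbitrary convex terms, while paying for the size of the sums only once.

**Contribution.** We achieve this up to logarithmic factors. Let $\mathsf M(d)=O(d^3)$ denote the cost of multiplying or inverting $d\times d$ matrices. A sum of $n\ge d$ terms in dimension $d$ contributes the following costs.

| Terms | Paid once | Paid per iteration |
|---|---|---|
| $h_i(\langle a_i\mid x\rangle)$ | $nd+\sqrt n\,\mathsf M(d)$ | $d^2$ |
| $h_{ij}(x_i-x_j)$ | $d\sqrt n$ | $d$ |

For sufficiently tall dense data, and for dense graphs, the cost paid once is the size of the input. For quadratic losses, a cost per iteration independent of $n$ comes from precomputing a Gram matrix. Our result extends this to every convex loss. It follows from a theorem on zeros of $\partial H+A$, where $H$ is a finite sum and $A$ is any maximally monotone operator.

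**Structure.** Section 2 collects notation and published tools. Section 3 contains the estimator, the algorithm and the convergence results.

## 2 Preliminaries

We count operations on real numbers. An oracle call or a draw of a scalar random variable has unit cost. The letters $C,c$ denote positive absolute constants that may change from line to line. The large integer $\Lambda$ is fixed in (3.1), and $\widetilde O$ hides powers of $\Lambda$. For $Q\succ0$, we put $\|u\|_Q^2=\langle Qu\mid u\rangle$.

**Definition 2.1** A vector $p$ is an *$\varepsilon$-subgradient* of $\psi$ at $z$ if $\psi(u)\ge\psi(z)+\langle p\mid u-z\rangle-\varepsilon$ for all $u$. The *resolvent* of a maximally monotone operator $A$ is $J_A=(\mathrm{Id}+A)^{-1}$. Its reflection $2J_A-\mathrm{Id}$ is nonexpansive.

**Definition 2.2** On $\mathcal H\times\mathcal G$, set $H(x,v)=h(x)+\ell(v)$, $\Phi(x,v)=f(x)+g^\star(v)$ and $\mathbf S(x,v)=(K^\star v,-Kx)$. The *gap* of $\bar z=(\bar x,\bar v)$ against $u=(x,v)$ is

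$$\Gamma(\bar z,u)=G(\bar x,v)-G(x,\bar v)=(H+\Phi)(\bar z)-(H+\Phi)(u)+\langle\mathbf Su\mid\bar z\rangle.$$

Following [21], $G$ is *$\alpha$-strongly convex-concave* if $\Gamma(z,z^\star)\ge\frac\alpha2\|z-z^\star\|^2$ for all $z$.

**Definition 2.3** Let $H(z)=\sum_{e\in E}h_e(\langle a_e\mid z\rangle)$ be a sum as in Assumption 1.2(i). Add zero terms where needed so that every coordinate vector $\mathbf e_i$ occurs among the $a_e$. Fix a partition of the coordinates into *blocks* such that each $a_e$ is supported in one block. Block $b$ has $d_b$ coordinates and $n_b$ terms. It is *pairwise* if its vectors have distinct supports and are of the form $\mathbf e_i$ or $\mathbf e_i-\mathbf e_j$. Put

$$(W_b,U_b)=\begin{cases}(d_b\sqrt{n_b},\ d_b)&\text{if $b$ is pairwise},\\(n_bd_b+\sqrt{n_b}\,\mathsf M(d_b),\ d_b^2)&\text{otherwise},\end{cases}\qquad W=\sum_bW_b,\quad U=\sum_bU_b.$$

We view a pairwise block as a graph with an extra vertex $0$, at which all vectors take the value $0$. For such a block, $n_b\le d_b^2$, hence $n_b\le W_b$.

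The next lemma is the matrix Bernstein inequality. Its Poisson form follows by approximating each Poisson variable by sums of Bernoulli variables.

**Lemma 2.4** ([26]) *Let $N_e$ be independent Poisson variables with means $\pi_e$. Let $X_e$ be vectors in $\mathbb R^d$, or symmetric $d\times d$ matrices, of norm at most $b$. Put $v=\sum_e\pi_e\|X_e\|^2$ for vectors and $v=\|\sum_e\pi_eX_e^2\|$ for matrices. With probability at least $1-2de^{-\Lambda}$,*

$$\Big\|\sum_e(N_e-\pi_e)X_e\Big\|\le C(\sqrt{v\Lambda}+b\Lambda).$$

In the following two lemmas, all sizes are at most $e^\Lambda$, and the routines are run with failure probability $e^{-\Lambda}$.

**Lemma 2.5**

(i) ([16], with Richardson iteration) *Let $M$ be a nonsingular principal submatrix of a weighted graph Laplacian, with $k$ nonzero entries, and let $\epsilon=e^{-O(\Lambda)}$. A symmetric linear operator $Z$ with $(1-\epsilon)M\preceq Z^{-1}\preceq(1+\epsilon)M$ can be constructed and applied in $\widetilde O(k)$ operations.*

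(ii) ([10, 24]) *A positively weighted sum of $n$ matrices $a_ea_e^\top$ of order $d$ can be spectrally approximated within $1\pm\Lambda^{-2}$ by a reweighted sum of $\widetilde O(d)$ of them. This takes $\widetilde O(nd+\mathsf M(d))$ operations, and $\widetilde O(n)$ in the pairwise case.*

**Lemma 2.6** ([4], based on [23]) *Consider a graph on $d$ vertices under adaptive edge insertions and deletions. With $\widetilde O(1)$ amortized operations per update, one can maintain a partition of its edges into subgraphs $X$ of conductance at least $\Lambda^{-C}$ with $\sum_X|V(X)|=\widetilde O(d)$. By Cheeger's inequality, if $\bar u_X$ is the degree-weighted mean of $u$ on $X$, then*

$$\sum_{i\in V(X)}\deg_X(i)(u_i-\bar u_X)^2\le\widetilde O(1)\sum_{\{i,j\}\in X}(u_i-u_j)^2.\tag{2.1}$$

## 3 Algorithm and convergence properties

Problem 1.1 is the case $A=\partial\Phi+\mathbf S$ of the following inclusion.

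**Problem 3.1** Let $H$ be as in Definition 2.3, let $A$ be maximally monotone, and let $\gamma,R>0$. Suppose that there is a pair $(z^\star,p^\star)$ with

$$p^\star\in\partial H(z^\star),\qquad-p^\star\in Az^\star,\qquad\|z^\star\|+\gamma\|p^\star\|\le R.$$

Find a pair that satisfies the two inclusions approximately.

Fix an integer $T\ge2$ and a failure probability $\varsigma\in\,]0,1/2]$. Let $L>0$ bound the absolute values of the subgradients of all $h_e$ on $[-17R,17R]$. With a sufficiently large absolute constant $C_\star$, set

$$\beta=\frac1T,\quad\Lambda=\Big\lceil C_\star\log\frac{|E|\,T\,(2+\gamma L/R)}{\varsigma}\Big\rceil,\quad S=\Lambda T,\quad\varepsilon_s=e^{\beta(S-s)/2}\,\frac{\beta R^2}{\gamma}.\tag{3.1}$$

Below, *polynomial* means at most $(|E|T\Lambda)^C$. A probability is *negligible* if it is at most a polynomial times $e^{-\Lambda}$. For $C_\star$ large, such a probability is below $\varsigma$.

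Put $\rho=15R$, and replace each $h_e$ outside $[-\rho,\rho]$ by its supporting lines at $\pm\rho$. This does not change $H$ on the ball of radius $7R$, so $(z^\star,p^\star)$ remains a solution.

### 3.1 Variance reduction step

We first build a smoothing whose curvature varies slowly in its own metric, using only the oracle.

**Lemma 3.2** *Let $h\colon\mathbb R\to\mathbb R$ be convex, $L$-Lipschitz, and affine on both half-lines outside $[-\rho,\rho]$. Let $0<\lambda_-\le\lambda_+$, put $\rho_0=2\rho\sqrt{\lambda_+/\lambda_-}$, and suppose that $\log(2+\rho_0L/\lambda_-)\le\Lambda$. There are $C^2$ functions $\psi_\lambda$, $\lambda\in[\lambda_-,\lambda_+]$, with $\psi_\lambda''>0$, for which $r=r(t,\lambda)=\sqrt{\lambda/\psi''_\lambda(t)}$ has the following properties.*

(i) *We have $\psi_\lambda\ge h-C\Lambda\lambda$ on $\mathbb R$ and $\psi_\lambda\le h+C\Lambda\lambda$ on $[-\rho,\rho]$. Moreover, $|\psi'_\lambda(0)|\le L$ and $c\min\{\rho,\lambda/L\}\le r\le\rho_0$.*

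(ii) *If $a=|t'-t|/r$ and $b=|\log(\lambda'/\lambda)|$ satisfy $a+b\le c$, then*

$$\Big|\frac{r(t',\lambda')}{r}-1\Big|\le C(a+b),\qquad|\psi'_{\lambda'}(t')-\psi'_\lambda(t)-\psi''_\lambda(t)(t'-t)|\le C(a^2+b)\frac\lambda r.$$

(iii) *Every number within $c\lambda/r$ of $\psi'_\lambda(t)$ is a $\lambda$-subgradient of $\psi_\lambda$ at $t$.*

(iv) *The numbers $\psi'_\lambda(t)$ and $r(t,\lambda)$ can be computed in $O(\Lambda)$ operations.*

*Proof.* Write $h'$ for the subgradient returned by the oracle. For a dyadic subinterval $I=[t_1,t_2]$ of $I_0=[-\rho_0,\rho_0]$, let $P_I$ be the projection onto $I$, and put

$$\nu_I=h'(t_2)-h'(t_1),\qquad h_I'(t)=h'(P_It)-h'(t_1),\qquad h_I(t)=\int_{-\infty}^th'_I.$$

These three quantities are additive over the two halves of $I$. Discard the intervals with $\nu_I=0$. For $t\ge t_2$, we have $h_I(t)=\nu_I(t-b_I)$, where $b_I\in I$ is computable from $h$ and $h'$ at the endpoints.

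Let $\hat I$ denote the parent of $I$. With the convention $\tau_{\hat I_0}=0$, define

$$\tau_I=\min\Big\{1,\sum_{I'\supseteq I}\frac{\lambda}{|I'|\nu_{I'}}\Big\},\qquad c_I=\nu_I(\tau_I-\tau_{\hat I})\in\Big[0,\frac{\lambda}{|I|}\Big].$$

Call $I$ *active* if $c_I>0$. If $I\ne I_0$ is active, then $\tau_{\hat I}<1$, whence $c_{\hat I}=\lambda/|\hat I|$ and $|I|>\lambda/(4L)$. Thus only $O(\Lambda)$ levels contain active intervals. Telescoping down to a level where all $\tau_I$ equal $1$ gives

$$\sum_I\frac{c_I}{\nu_I}h'_I=h'-h'(-\rho_0).\tag{3.2}$$

The *window* of $I$ is $[b_I-4|I|,b_I+4|I|]$. Let $\chi_I$ vanish to the left of the window and satisfy

$$\chi_I''(t)=\frac1{4|I|}\Big(1-\frac{|t-b_I|}{4|I|}\Big)_+.$$

The functions $\chi_I$ and $h_I/\nu_I$ have slopes in $[0,1]$ and agree outside the window. Set

$$\psi_\lambda(t)=h(t)+\sum_Ic_I\Big(\chi_I(t)-\frac{h_I(t)}{\nu_I}\Big)+\frac{\lambda_-t^2}{2\rho^2}.\tag{3.3}$$

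By (3.2), $\psi'_\lambda(t)=h'(-\rho_0)+\sum_Ic_I\chi'_I(t)+\lambda_-t/\rho^2$ and $\sum_Ic_I=\nu_{I_0}$. Hence $\psi_\lambda$ is $C^2$, $r\le\rho_0$ and $|\psi'_\lambda(0)|\le L$.

Only intervals within distance $4|I|$ of $t$ contribute to (3.3). There are at most ten per level, this family is closed under taking parents, and each contribution has absolute value at most $8\lambda$. This proves (iv) and the approximation bounds in (i).

Let $l$ be the least length of an active interval whose window contains $t$, and put $l=2\rho_0$ if there is none. If $l$ is attained by $I\ne I_0$, then $|t-b_{\hat I}|\le6l$, so

$$\psi''_\lambda(t)\ge c_{\hat I}\chi''_{\hat I}(t)\ge\frac{\lambda}{64\,l^2}.$$

Therefore $r\le8l$ in all cases. Summing over levels gives $\psi_\lambda''(t)\le C\lambda/l^2+\lambda_-/\rho^2$, which completes (i).

Since $\nu_I\le\nu_{I'}$ for $I'\supseteq I$, we have $|\lambda\partial_\lambda c_I|\le2\lambda/|I|$ wherever the derivative exists. The derivative vanishes if $I$ is inactive. Summing geometric series again, we obtain, almost everywhere in the variable of differentiation,

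$$|\psi'''_\lambda|\le\frac{C\lambda}{r^3},\qquad|\lambda\partial_\lambda\psi''_\lambda|\le\frac{C\lambda}{r^2},\qquad|\lambda\partial_\lambda\psi'_\lambda|\le\frac{C\lambda}{r}.$$

The last bound uses the form (3.3). It follows that $|\partial_tr|\le C$ and $|\lambda\partial_\lambda\log r|\le C$. Integrating first in $t$ and then in $\lambda$ gives (ii).

By (ii), a number as in (iii) equals $\psi'_\lambda(t')$ for some $t'$ with $|t'-t|\le r$. It is thus an $\epsilon$-subgradient at $t$ with $\epsilon=|\psi'_\lambda(t')-\psi'_\lambda(t)|\,|t'-t|\le\lambda$. □

Give block $b$ the weight $\mu_b=(U_b+\beta W_b)/(U+\beta W)$. At the start of stage $s$, its terms will be smoothed at level

$$\lambda=\frac{\mu_b\varepsilon_s}{\Lambda^2n_b}.\tag{3.4}$$

We take $\lambda_+$ and $\lambda_-$ to be the values for $s=0$ and $s=S$. Since $1/\mu_b$ is polynomial, (3.1) ensures that Lemma 3.2 applies.

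For the rest of this subsection, fix a block with $n$ terms and $d$ coordinates, and put

$$m=\lceil\Lambda^3\beta\sqrt n\,\rceil,\qquad\zeta=\beta/m,\qquad\eta=\Lambda\sqrt n\,\zeta\le\Lambda^{-2}.$$

The *state* consists of vectors $z,p\in\mathbb R^d$, a level $\lambda$, and a table $(\phi_e)$ of approximate slopes. We write

$$\bar\phi_e=\psi'_{e,\lambda}(\langle a_e\mid z\rangle),\quad r_e=r_e(\langle a_e\mid z\rangle,\lambda),\quad q=\sum_e\phi_ea_e,\quad Q=\sum_e\frac{a_ea_e^\top}{r_e^2}\succeq\rho_0^{-2}\,\mathrm{Id}.$$

The vector $q$ is the gradient estimator, and $\lambda Q$ is the Hessian of the smoothed sum. The state is *centered* if

$$|\phi_e-\bar\phi_e|\le\frac{\lambda}{\Lambda^2r_e}\ \text{ for all }e,\qquad\|p-q\|_{Q^{-1}}\le\frac{\lambda\eta}{20}.\tag{3.5}$$

A *sketch* consists of a matrix $\widehat Q$, a symmetric operator $Z=(\mathrm{Id}+\gamma B)^{-1}$, and vectors $u_1,\dots,u_{\Lambda^2}$. Put $\sigma_e=\sum_j\langle a_e\mid u_j\rangle^2/r_e^2$. The sketch is *valid* if $\widehat Q$ and $B/\lambda$ lie between $(1-1/\Lambda)Q$ and $(1+1/\Lambda)Q$, and

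$$\|a_e/r_e\|_{Q^{-1}}^2\le\sigma_e\le9\|a_e/r_e\|_{Q^{-1}}^2\quad\text{for all }e.$$

In that case $\sum_e\sigma_e\le9d$.

To *renew* a sketch, draw independent Poisson variables $N_e$ with means $\Lambda^7\sigma_e$, and set

$$\widehat Q=\sum_e\frac{N_e}{\Lambda^7\sigma_e}\,\frac{a_ea_e^\top}{r_e^2}.$$

Then choose $B$ within a factor $1\pm\Lambda^{-2}$ of $\lambda\widehat Q$. Finally, draw independent centered Gaussian vectors $u_j$ whose covariance is within a factor $1\pm1/\Lambda$ of $4\Lambda^{-2}\widehat Q^{-1}$. For the first sketch, $\widehat Q$ comes from Lemma 2.5(ii).

The next routine moves $z+\gamma p$ by a prescribed vector $D$ and multiplies $\lambda$ by $e^{-\beta/2}$. A superscript $+$ denotes the value after one step.

**Algorithm 3.3** Let $D\in\mathbb R^d$ and set $\varrho=1$. Renew the sketch every $\lfloor1/(\Lambda^2\eta)\rfloor$ steps, counted across calls.

While $\varrho>0$

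Compute

$$\begin{cases}\bar\theta=\min\{1/m,\ \eta/\|ZD\|_{\widehat Q}\},\qquad\theta=\varrho/\lceil\varrho/\bar\theta\rceil,\\ \Delta=Z\big(\theta D+\gamma(p-q)\big),\\ z^+=z+\Delta,\qquad p^+=p+(\theta D-\Delta)/\gamma,\\ \lambda^+=e^{-\theta\beta/2}\lambda,\qquad\varrho^+=\varrho-\theta.\end{cases}$$

Select independent Poisson variables $N_e$ with means

$$\pi_e=\Lambda^7\big(\sigma_e+(\zeta^{-1}+\eta^{-2})\,\omega_e^2\big),\qquad\text{where }\ \omega_e=\sqrt{\langle a_e\mid\Delta\rangle^2/r_e^2+\zeta^2}.$$

Update

$$\phi_e^+=\phi_e+\frac{N_e}{\pi_e}\Big(\bar\phi_e^+-\bar\phi_e-\Lambda\omega_e(\phi_e-\bar\phi_e)\Big).$$

end

Only entries with $N_e>0$ change. The last term of the update damps the error of each entry at a rate proportional to its own displacement $\omega_e$.

**Lemma 3.4** *Start from $\phi_e=\bar\phi_e$ and $p=q$. Except with negligible probability, the state stays centered and the sketch stays valid for polynomially many steps, and every step satisfies*

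$$\|\Delta-\theta ZD\|_Q\le\frac\eta{10},\qquad\langle\Delta\mid p^+-p\rangle\ge\lambda\Big(\frac{\|\Delta\|_Q^2}2-\frac{\eta^2}{400}\Big).\tag{3.6}$$

*Proof.* Consider a step before the first failure. The vector $u=\gamma Z(p-q)$ satisfies $\langle Bu\mid u\rangle\le\langle p-q\mid u\rangle$. With (3.5), this gives the first inequality of (3.6). Consequently

$$\|\Delta\|_Q\le2\eta,\qquad\sum_e\omega_e^2\le9\eta^2.\tag{3.7}$$

The definition of $\Delta$ gives $p^+=q+B\Delta$. Thus $\langle\Delta\mid p^+-p\rangle\ge\lambda(\frac34\|\Delta\|_Q^2-\frac\eta{20}\|\Delta\|_Q)$, and the second inequality follows.

*The sketch.* Apply Lemma 2.4 after conjugating by $Q^{-1/2}$, with $b,v\le\Lambda^{-7}$. A renewed $\widehat Q$ is then within $1\pm\Lambda^{-2}$ of $Q$. By concentration of chi-square variables, the new $\sigma_e$ lies between $2$ and $8$ times $\|a_e/r_e\|^2_{Q^{-1}}$. Both statements fail with negligible probability. By (3.7) and Lemma 3.2(ii), $\lambda$ and all $r_e$ change by factors $1\pm C\Lambda^{-2}$ between renewals. Hence the sketch stays valid.

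*The table.* Put

$$x_e=\frac{\langle a_e\mid\Delta\rangle}{r_e},\qquad\xi_e=\frac{r_e}{\lambda}(\phi_e-\bar\phi_e),\qquad\delta_e=\frac{r_e}\lambda(\bar\phi_e^+-\bar\phi_e)-\Lambda\omega_e\xi_e.$$

Lemma 3.2(ii) and (3.5) give

$$|\delta_e-x_e|\le C(x_e^2+\zeta)+\omega_e/\Lambda,\qquad|\delta_e|\le C\omega_e.\tag{3.8}$$

With $\kappa=r_e^+\lambda/(r_e\lambda^+)=1+O(\omega_e)$, we have

$$\xi_e^+=a\,\xi_e+\kappa\delta_e\Big(\frac{N_e}{\pi_e}-1\Big),\qquad a=\kappa(1-\Lambda\omega_e)\in[0,1-\omega_e].$$

Let $t=\pm\Lambda^3$. Since $\pi_e\ge\Lambda^7\omega_e$, we have $|t\kappa\delta_e/\pi_e|\le1$. Conditionally on the past, the Poisson moment generating function gives

$$\mathsf E\big[e^{t\xi_e^+}\big]\le\exp\Big(at\xi_e+\frac{t^2\kappa^2\delta_e^2}{\pi_e}\Big)\le\exp\big(at\xi_e+(1-a)\big)\le e^{t\xi_e}+3,$$

where the last step uses convexity of the exponential. For the process stopped at its first failure, it follows that $\mathsf E[e^{t\xi_e}]\le1+3k$ after $k$ steps. By Markov's inequality and a union bound, the event $|\xi_e|>\Lambda^{-2}$ has negligible probability.

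*The residual.* We have

$$\frac{q^+-p^+}\lambda=\Big(Q-\frac B\lambda\Big)\Delta+\sum_e(\delta_e-x_e)\frac{a_e}{r_e}+\sum_e(N_e-\pi_e)\frac{\delta_ea_e}{\pi_er_e}.$$

Measure each term in the norm $\|\cdot\|_{Q^{-1}}$. The first is at most $2\eta/\Lambda$. The second is at most the Euclidean norm of $(\delta_e-x_e)_e$, which is at most $C\eta/\Lambda$ by (3.7) and (3.8). For the third, note that

$$\frac{\sqrt{\sigma_e}\,|\delta_e|}{\pi_e}\le\frac{C\eta}{\Lambda^7},\qquad\sum_e\frac{\sigma_e\delta_e^2}{\pi_e}\le\frac{C\eta^2}{\Lambda^7}.$$

Lemma 2.4 bounds it by $C\eta/\Lambda^3$, except with negligible probability. Passing from $(Q,\lambda)$ to $(Q^+,\lambda^+)$ costs at most a factor $2$. Since $\Lambda$ is large, (3.5) is preserved. □

The next inequality is the key to the analysis. It shows that the map $z+\gamma p\mapsto z-\gamma p$ is nearly nonexpansive between consecutive calls, and that it contracts whenever a call is expensive.

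**Proposition 3.5** *On the event of Lemma 3.4, consider a call that starts at level $\lambda$, and put $\varepsilon=\Lambda^2n\lambda$. After $M$ steps, whether or not the call has ended, the change $\widehat D$ of $z-\gamma p$ satisfies*

$$\|\widehat D\|^2\le\|D\|^2+\gamma\varepsilon\beta^2\Big(1-\frac M{7m}\Big).\tag{3.9}$$

*Proof.* In step $k$, the vector $z+\gamma p$ changes by $\theta_kD$. The change $\widehat D_k$ of $z-\gamma p$ therefore satisfies

$$\|\widehat D_k\|^2=\theta_k^2\|D\|^2-4\gamma\langle\Delta_k\mid p^+-p\rangle.$$

The level stays in $[\lambda/2,\lambda]$, and $\sum_k\theta_k\le1$. The Cauchy–Schwarz inequality and (3.6) give

$$\|\widehat D\|^2\le\sum_k\frac{\|\widehat D_k\|^2}{\theta_k}\le\|D\|^2-4\gamma\lambda\Sigma,\qquad\Sigma=\sum_k\frac1{\theta_k}\Big(\frac{\|\Delta_k\|_Q^2}4-\frac{\eta^2}{400}\Big).$$

A step that does not end the call has $\theta\ge\bar\theta/2$ and leaves $\varrho^+\ge\theta$. Call such a step *long* if $\theta\ge1/(2m)$, and *short* otherwise. There are at most $2m$ long steps, hence at least $M-3m$ short ones. A short step has $\|\theta ZD\|_{\widehat Q}\ge\eta/2$, so $\|\Delta\|_Q\ge\eta/3$ by (3.6).

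The fraction $\theta$ of the closing step either equals $1$ or is at least that of the preceding step. Charging its negative term to that step, we get

$$\frac\Sigma{\eta^2}\ge\sum_{\text{short}}\frac1{\theta_k}\Big(\frac1{36}-\frac1{200}\Big)-\sum_{\text{long}}\frac1{200\,\theta_k}-\frac1{400}\ge\frac{m(M-4m)}{25}.$$

Since $\lambda\eta^2m^2=\varepsilon\beta^2$, this implies (3.9). □

It remains to carry out a step without looking at all the terms.

**Lemma 3.6** *Except with negligible probability, the initialization of block $b$ and a polynomial number $k$ of steps can be performed in $\widetilde O\big(W_b+(k/m)(U_b+\beta W_b)\big)$ operations.*

*Proof.* Store a radius $\tilde r_e$, initially equal to $r_e$. Reset it to $r_e^+$ whenever $N_e>0$ in a table update. From any fixed step on, the process $\mathbf 1\{e\text{ not yet drawn}\}\exp(\sum\pi_e)$ is a martingale with mean $1$, where the sum runs over the steps taken. Hence the probability that $\sum\omega_e$ reaches $c$ without a draw of $e$ is at most $e^{-c\Lambda^7}$. By Lemma 3.2(ii), we may assume that $r_e/2\le\tilde r_e\le2r_e$ at all times.

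Each Poisson intensity that we use is a sum of a constant and $\widetilde O(1)$ intensities of the form $\langle a_e\mid u\rangle^2/r_e^2$. The constant part is sampled uniformly. For the other parts, suppose that we can propose an index $e$ with a computable probability $\tilde\pi_e$ satisfying

$$\frac{\langle a_e\mid u\rangle^2}{\tilde r_e^2}\le\Xi\,\tilde\pi_e\sum_{e'}\frac{\langle a_{e'}\mid u\rangle^2}{\tilde r_{e'}^2},\qquad\Xi=\widetilde O(1).\tag{3.10}$$

Make a Poisson number of proposals with mean $\mathcal M=32\,\Xi\|u\|_{\widehat Q}^2$. Accept a proposal $e$ with probability $\langle a_e\mid u\rangle^2/(r_e^2\mathcal M\tilde\pi_e)\le1$. The accepted counts have exactly the required law. By (3.7) and Poisson concentration, a step needs $\widetilde O(d+n\zeta)$ proposals.

*Pairwise blocks.* Group the edges by $\lfloor\log_2\tilde r_e\rfloor$. By Lemma 3.2(i), there are $O(\Lambda)$ groups. Apply Lemma 2.6 to each, and let $r_X$ be the power of two associated with the subgraph $X$. Choose a pair $(X,i)$ with probability proportional to $\deg_X(i)(u_i-\bar u_X)^2/r_X^2$, and then a uniform edge of $X$ at $i$. By (2.1), this rule satisfies (3.10).

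It costs $\widetilde O(d)$ per vector $u$, and $\widetilde O(1)$ per proposal or reset. The matrix $\widehat Q$ has $\widetilde O(d)$ nonzero entries, so Lemma 2.5(i) provides $Z$. Because $Q\succeq\rho_0^{-2}\mathrm{Id}$, accuracy $e^{-O(\Lambda)}$ suffices for $B=(Z^{-1}-\mathrm{Id})/\gamma$ to approximate $\lambda\widehat Q$ as required. Thus $m$ steps cost $\widetilde O(md+\beta n)$.

*General blocks.* Place the terms at the leaves of a balanced binary tree. Draw independent Gaussian vectors $\mathsf g_e\in\mathbb R^{\Lambda^4}$ with covariance $\Lambda^{-4}\mathrm{Id}$. At each node, store $Y=\sum_e\mathsf g_ea_e^\top/\tilde r_e$, summed over its leaves.

For fixed $u$ and radii, $\|Yu\|^2$ approximates the corresponding sum of $\langle a_e\mid u\rangle^2/\tilde r_e^2$ within $1\pm1/\Lambda$ at every node, except with negligible probability. Descending the tree with probabilities proportional to these estimates gives (3.10) with $\Xi=O(1)$. A proposal or reset costs $\widetilde O(d)$.

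Adaptivity causes no difficulty. Until an estimate fails, the accepted counts have their exact law whatever the $\mathsf g_e$ are. The failure probability is therefore the same as for the ideal process, which is independent of the $\mathsf g_e$.

At a renewal, take $B=\lambda\widehat Q$ and compute the inverses exactly. There are $\widetilde O(\eta)$ renewals per step. Thus $m$ steps have amortized cost $\widetilde O(md^2+\beta nd+\beta\sqrt n\,\mathsf M(d))$.

In both cases, $u_j$ is obtained by applying the exact or approximate inverse of $\widehat Q$ to a Gaussian combination of the $\widetilde O(d)$ weighted vectors that form $\widehat Q$. Initialization costs $\widetilde O(W_b)$. Since $m=\widetilde O(1+\beta\sqrt n)$, the bound follows. □

### 3.2 Proposed algorithm

The outer iteration is a damped Peaceman–Rachford method in which Algorithm 3.3 replaces the resolvent of $\gamma\partial H$.

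**Algorithm 3.7** Set $z_0=0$. In each block, set $\lambda=\lambda_+$, $\phi_e=\bar\phi_e$ and $p_0=q$.

For $s=0,1,\dots,S$

Compute $\widehat w_s=z_s-\gamma p_s$ and a point $y_s$ with $\|y_s-J_{\gamma A}\widehat w_s\|\le\beta^2R/4$.

Set

$$D_s=(1-\beta)(2y_s-\widehat w_s)-(z_s+\gamma p_s).$$

If $s<S$, update to $(z_{s+1},p_{s+1})$ by calling Algorithm 3.3 in each block with the corresponding part of $D_s$.

end

The exact gradient of the smoothed sum is computed only at initialization.

**Related work.** The outer step comes from [17]. The table combines the storage of SAGA [13], the recursive differences of SARAH [20], and a damping similar to that of [12]. Following a central path with sampled updates is due to [11] and, for flows, to [6], from which we also take the sampling by expanders. Path following for monotone inclusions appears in [25], with subproblems posed in the Hessian metric. The new ingredients are the smoothing of Lemma 3.2, the displacement-dependent damping of the table, and inequality (3.9). The last of these lets an arbitrary Euclidean resolvent drive the path.

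### 3.3 Convergence results

**Theorem 3.8** *Consider Problem 3.1. With probability at least $1-\varsigma$, Algorithm 3.7 uses $\Lambda T+1$ approximate resolvents of $\gamma A$ and $\widetilde O(W+TU)$ further operations. Its output $(z,p)=(z_S,p_S)$ satisfies*

$$\|z\|\le6R,\qquad\gamma\|p\|\le6R,\qquad\|J_{\gamma A}(z-\gamma p)-z\|\le\frac{5R}T,\tag{3.11}$$

*and*

$$H(u)\ge H(z)+\langle p\mid u-z\rangle-\frac{R^2}{\gamma T}\qquad\text{whenever }\|u\|\le7R.\tag{3.12}$$

*Proof.* We work on the events of Lemmas 3.4 and 3.6. Put

$$w_s=z_s+\gamma p_s,\quad w^\star=z^\star+\gamma p^\star,\quad\widehat w^\star=z^\star-\gamma p^\star,\quad\mathcal R=2J_{\gamma A}-\mathrm{Id}.$$

Then $\mathcal R\widehat w^\star=w^\star$, $w_{s+1}=w_s+D_s$ for $s<S$, and

$$w_s+D_s=(1-\beta)\mathcal R\widehat w_s+\mathsf e_s,\qquad\|\mathsf e_s\|\le\beta^2R/2.\tag{3.13}$$

*Cost.* Let $M_{b,s}$ be the number of steps of block $b$ in stage $s$, and define

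$$\mathcal C_s=\sum_b\mu_b\frac{M_{b,s}}{m_b},\qquad V_s=\frac{\|D_s\|^2}{\gamma\varepsilon_s\beta^2}.$$

Summing (3.9) over the blocks and using (3.4) yields

$$\|\widehat w_{s+1}-\widehat w_s\|^2\le\gamma\varepsilon_s\beta^2\,(V_s+1-\mathcal C_s/7).\tag{3.14}$$

By (3.13) and nonexpansiveness, $\|D_{s+1}\|\le(1-\beta)\|\widehat w_{s+1}-\widehat w_s\|+\beta^2R$. By convexity of the square,

$$\|D_{s+1}\|^2\le(1-\beta)\|\widehat w_{s+1}-\widehat w_s\|^2+\beta^3R^2.$$

Since $e^{\beta/2}(1-\beta)\le1-\beta/2$ and $\gamma\varepsilon_{s+1}\ge\beta R^2$, it follows that

$$V_{s+1}\le(1-\beta/2)V_s+2-\mathcal C_s/10.$$

Lemma 3.2(i) gives $\|p_0\|\le2|E|L$. Hence $\|D_0\|\le3R+4\gamma|E|L$, and $V_0\le1$ by (3.1). Induction and summation give

$$V_s\le4/\beta,\qquad\sum_{s<S}\mathcal C_s\le10(1+2S).\tag{3.15}$$

Because (3.9) also applies to unfinished calls, the number of steps before any failure is polynomial. This justifies the use of Lemmas 3.4 and 3.6. By the choice of $\mu_b$, the total cost is

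$$\widetilde O\Big(W+(U+\beta W)\sum_s\mathcal C_s\Big)=\widetilde O(W+TU).$$

*The subgradient inequality.* Fix a block at the final stage. We can write $p-q=\sum_e\kappa_ea_e/r_e$ with $\kappa_e=\langle a_e\mid Q^{-1}(p-q)\rangle/r_e$, and then $\sum_e\kappa_e^2=\|p-q\|^2_{Q^{-1}}$. By (3.5),

$$p=\sum_ep_ea_e\qquad\text{with}\qquad|p_e-\bar\phi_e|\le\frac{2\lambda}{\Lambda^2r_e}.$$

Parts (iii) and (i) of Lemma 3.2 give the inequality in (3.12) for this block, with error at most $n_b\lambda(1+C\Lambda)\le\mu_b\varepsilon_S$. Summing over the blocks proves (3.12) for the modified function $H$.

*The residual.* Taking $u=z^\star$ and using $p^\star\in\partial H(z^\star)$, we get $\langle z-z^\star\mid p-p^\star\rangle\ge-\varepsilon_S$. Equivalently,

$$\|\widehat w_S-\widehat w^\star\|^2\le\|w_S-w^\star\|^2+4\beta R^2.$$

By (3.15), $\|D_S\|\le2\beta R$. Thus (3.13) gives $w_S-w^\star=(1-\beta)(\mathcal R\widehat w_S-w^\star)+\beta u'$ with $\|u'\|\le4R$. Consequently

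$$\|w_S-w^\star\|^2\le(1-\beta)\big(\|w_S-w^\star\|^2+4\beta R^2\big)+16\beta R^2.$$

It follows that $\|w_S-w^\star\|^2\le20R^2$ and $\|\widehat w_S-\widehat w^\star\|^2\le22R^2$. The vectors $w_S$, $\widehat w_S$ and $\mathcal R\widehat w_S$ therefore have norm at most $6R$. This proves the first two bounds of (3.11), and shows that (3.12) holds for the original $H$. Finally,

$$2(J_{\gamma A}\widehat w_S-z)=\mathcal R\widehat w_S-w_S=D_S-\mathsf e_S+\beta\mathcal R\widehat w_S$$

has norm at most $9\beta R$. □

We return to Problem 1.1, with $H$, $\Phi$ and $\mathbf S$ as in Definition 2.2.

**Theorem 3.9** *Suppose that Assumption 1.2(i)–(ii) holds, and set $\gamma=1/(2\|K\|)$. The following can be computed with probability at least $1-\varsigma$, using $\widetilde O(T)$ applications of $K$, $K^\star$, $\mathrm{prox}_{\gamma f}$ and $\mathrm{prox}_{\gamma g^\star}$, and $\widetilde O(W+TU)$ further operations.*

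(i) *If Assumption 1.2(iii) holds, a point $(\bar x,\bar v)$ such that*

$$\sup_{\|(x,v)\|\le R}\big(G(\bar x,v)-G(x,\bar v)\big)\le\frac{C\|K\|R^2}T.\tag{3.16}$$

(ii) *In general, let $p^\star\in\partial H(z^\star)$ satisfy $-p^\star\in(\partial\Phi+\mathbf S)z^\star$, and suppose that $R\ge\|p^\star\|/\|K\|$. Then we obtain points $z,y$ with $\|z-y\|\le6R/T$ such that, for all $\|u\|\le R$,*

$$H(z)+\Phi(y)-(H+\Phi)(u)+\langle\mathbf Su\mid y\rangle\le\frac{C\|K\|R^2}T.\tag{3.17}$$

*Proof.* We start with (ii). The hypotheses of Problem 3.1 hold for $A=\partial\Phi+\mathbf S$. The point $J_{\gamma A}\widehat w$ is the fixed point of

$$y\mapsto\mathrm{prox}_{\gamma\Phi}(\widehat w-\gamma\mathbf Sy),$$

which is a contraction with factor $1/2$. By (3.14) and (3.15), $\|\widehat w_s\|\le e^\Lambda R$, and so $\|J_{\gamma A}\widehat w_s\|\le(e^\Lambda+2)R$. Thus $O(\Lambda)$ iterations from $0$ produce $y_s$, and Theorem 3.8 gives the stated cost.

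Let $y$ be the result of one more iteration from $y_S$. Both $y$ and $y_S$ lie within $6\beta R$ of $z$, and

$$(z-y)/\gamma-p-\mathbf Sy_S\in\partial\Phi(y).$$

Add the corresponding subgradient inequality to (3.12). Since $\mathbf S$ is skew, the left side of (3.17) is at most

$$\frac{\beta R^2}\gamma+\langle p\mid z-y\rangle+\Big\langle\frac{z-y}\gamma+\mathbf S(y-y_S)\ \Big|\ y-u\Big\rangle\le\frac{C\beta R^2}\gamma.$$

For (i), let $\Pi$ be the projection onto the coordinates on which $H$ depends. Assumption 1.2(iii) forces $p^\star=-\Pi\mathbf Sz^\star$, so (ii) applies. The point $\bar z=\Pi z+(\mathrm{Id}-\Pi)y$ satisfies $H(\bar z)=H(z)$, $\Phi(\bar z)=\Phi(y)$ and $\|\bar z-y\|\le6\beta R$. Hence (3.17) implies (3.16). □

**Corollary 3.10** *In Example 1.4, let $\epsilon\in\,]0,1]$, and let $d$ be the sum of $PN$ and the two dimensions of $F^0$. Put*

$$T_\epsilon=1+\frac{\sqrt N\max_{k\ge1}\|F^k\|+\|F^0\|}\epsilon.$$

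*With probability at least $1-\varsigma$, an $\epsilon$-minimizer of (1.2) can be computed with $\widetilde O(T_\epsilon)$ products with each $F^k$ and its adjoint, $\widetilde O(T_\epsilon)$ proximal steps on $\Omega^\star$, and $\widetilde O(PN^2+dT_\epsilon)$ further operations. These bounds are uniform over $\gamma_k\in[0,1]$.*

*Proof.* Put $\tau=\epsilon/(2N^2)$ and $M=2+2\log(e/\tau)$. The functions

$$\ell^k_{ij}(t)=\max_{0\le\pi\le1}\big(\pi(t-C^k_{ij})-\gamma_k\pi\log\pi\big)$$

are convex, $1$-Lipschitz and explicit. Define

$$\mathcal W_k^M(a)=\max_{\|u\|_\infty,\|u'\|_\infty\le M}\ \langle a\mid u\rangle-\langle\theta^k\mid u'\rangle-\sum_{i,j}\ell^k_{ij}(u_i-u'_j).$$

By duality, this is the minimum over $\pi\in[0,1]^{N\times N}$ of the transport objective plus $M\delta$, where $\delta$ is the total $\ell_1$ error in the marginals. By the rounding lemma of [3], any such $\pi$ lies within $\ell_1$ distance $2\delta$ of a feasible plan. Moreover, $|s\log s-t\log t|\le|s-t|\log(e/\tau)+\tau$ on $[0,1]$. Hence $\mathcal W_k^M\le\mathcal W_k\le\mathcal W_k^M+\epsilon/2$.

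Replace the box constraints by the exact penalties $(N+2)\,\mathrm{dist}(\cdot,[-M,M])$ on each coordinate, and dualize $\Omega$. Divide the potentials of block $k$ by $M\sqrt{2N/\alpha_k}$. We obtain an instance of Assumption 1.2 with pairwise blocks, $W=O(PN^2+d)$, $U=O(d)$, and

$$\|K\|\le M\sqrt{2N}\max_{k\ge1}\|F^k\|+\|F^0\|.$$

Every feasible $x$, together with its dual maximizers, lies in the ball of radius $\sqrt3$. Apply (3.16) with $R=4$. □

#### 3.3.1 Particular case: $G$ is $\alpha$-strongly convex-concave

Restarting gives linear convergence, at a rate that depends on the finite sums only through logarithms.

**Theorem 3.11** *Suppose that Assumption 1.2 holds and that $G$ is $\alpha$-strongly convex-concave, with $\alpha$ known. Let $\epsilon\in\,]0,1/2]$ and $\kappa=1+\|K\|/\alpha$. With probability at least $1-\varsigma$, one can compute $\bar z$ such that*

$$\|\bar z-z^\star\|^2\le\epsilon R^2,\qquad\sup_{u\in\mathcal H\times\mathcal G}\Gamma(\bar z,u)\le\epsilon\alpha R^2.$$

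*This takes $\widetilde O(\kappa)$ applications of $K$, $K^\star$ and the proximity operators, and $\widetilde O(W+\kappa U)$ further operations. Here $\widetilde O$ also hides powers of $\log(1/\epsilon)$.*

*Proof.* Put $R_j=2^{-j}R$ and $\bar z_0=0$. Suppose that $\|\bar z_j-z^\star\|\le R_j/2$, and move the origin to $\bar z_j$. This creates the linear term $\langle\mathbf S\bar z_j\mid\cdot\rangle$. Absorb its $\Pi$-part into the one-coordinate terms of $H$, and the rest into $\Phi$. The gap, the blocks and Assumption 1.2 are preserved.

Apply Theorem 3.9(i) with radius $R_j$ and $T=\lceil C\kappa\rceil$. It gives $\bar z_{j+1}$ with $\Gamma(\bar z_{j+1},z^\star)\le\alpha R_j^2/32$, and hence $\|\bar z_{j+1}-z^\star\|\le R_{j+1}/2$.

To pass to the full gap, we use the argument of [21, Theorem 3.12]. By Young's inequality and Definition 2.2,

$$\Gamma(\bar z,u)=\Gamma(\bar z,z^\star)-\Gamma(u,z^\star)+\langle\mathbf S(u-z^\star)\mid\bar z-z^\star\rangle\le\Big(1+\frac{\|K\|^2}{\alpha^2}\Big)\Gamma(\bar z,z^\star).$$

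Thus $O(\log(\kappa/\epsilon))$ rounds suffice. The failure probability is divided among them. □

**Remark 3.12**

(i) The number of products with $K$ matches, up to logarithms, the high-dimensional lower bound of [22] for deterministic first-order methods on bilinear saddle point problems. The quantity $W_b$ is of the order of the input size for pairwise blocks with $n_b\ge cd_b^2$, and for dense blocks with $n_b\ge(\mathsf M(d_b)/d_b)^2$.

(ii) The results do not contradict [27], whose hard instances are black-box functions of high dimension. Unlike [21], we require finite dimension and terms that are functions of given linear forms.

(iii) The powers of $\Lambda$ are large, and we have not optimized them. The bounds are in exact arithmetic and make no claim about practical speed.

#### 3.3.2 Related methods

Consider a dense pairwise sum, with $n$ of order $d^2$. The method of [7], with proximity operators computed by [9], costs $d^{2+o(1)}T$ operations in addition to the calls to $K$. Theorem 3.9 costs $\widetilde O(d^2+dT)$.

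The methods of [2, 14, 15, 21] apply to general smooth terms, and [19] extends sliding to Hölder-smooth ones. Their evaluation counts grow polynomially with the conditioning of the terms, or with $1/\epsilon$ in the nonsmooth case. Theorem 3.11 converges linearly even when every term is nonsmooth.

Finally, take $A=0$, $T=2$ and $\gamma=R^2/\epsilon$ in Theorem 3.8. Then $H$ is minimized to accuracy $O(\epsilon)$ in $\widetilde O(W)$ operations. In this uncoupled case, better bounds are known for flows and $\ell_1$ regression [5, 9], and [18] obtains $\widetilde O(nd+d^6\sqrt n)$ for losses given by self-concordant barriers. To our knowledge, a cost paid only once for the data was not previously available for arbitrary convex terms in the presence of a black-box monotone operator.
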